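# Long line search memory can sacrifice an objective in constrained multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiobjective descent method uses no weights, yet it returns one point of the Pareto front. We ask how this point depends on the memory $N$ of the max-type nonmonotone line search in the penalty SQP method of Rashidi and Khorram, with a fixed and sufficiently small penalty parameter $\rho$. Consider a nondegenerate locally efficient point. Suppose that the eigenvalues of the reduced Hessian exceed 2 and are not reciprocals of trial steps, and that $f_1$ is more curved than the other objectives on the (nontrivial) reduced space. We prove that, for almost every nearby start $x_0$, the final value of $f_1$ is
$$f_1(x_0)+v(x_0)/\rho-e^{-\Theta(N)},$$
where $v$ is the constraint violation. From a feasible start, this objective therefore ends almost exactly where it began. When at most one constraint is active, weaker curvature conditions still force the improvement of some objective to vanish as $N\to\infty$. For strongly convex problems with a dominant objective we prove a global bound, exponential in the number of rejected unit steps. With two objectives, it also bounds the distance to the solution of an $\varepsilon$-constraint problem. In a quadratic example, the monotone method and the long-memory limit select opposite ends of the front.

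**AMS subject classifications (2020):** 90C29, 90C30, 90C55, 65K05.

**Keywords:** Multiobjective optimization, SQP method, Nonmonotone line search, Penalty method, $\varepsilon$-constraint method.

## 1 Introduction

A multiobjective optimization problem usually has a continuum of efficient points. Scalarization methods choose among them through parameters supplied by the user, such as weights or bounds on the objectives [11]. Descent methods, beginning with Fliege and Svaiter [6], require no such parameters. The point that they return is decided by the starting point and the internal rules of the algorithm.

One of these rules is the line search. The max-type rule of Grippo, Lampariello, and Lucidi [8] compares a trial value with the largest of the last $N+1$ values. The rule of Zhang and Hager [18] uses an average instead. Mita, Fukuda, and Yamashita [12] proved that the multiobjective versions of both rules produce Pareto critical accumulation points. Pinheiro and Grapiglia [14] obtained complexity bounds for a general class of nonmonotone rules, and Mansueto [10] studied nonmonotone steps for sets of points. These works concern stationarity and its cost. As far as we know, the effect of $N$ on the position of the limit has not been analyzed, beyond the fact that the iterates remain in the initial level set.

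Rashidi and Khorram [15] combined the SQP subproblem of Ansary and Panda [1] with a max-type search on shifted exact penalty functions. Their experiments compare the fronts obtained with and without memory. On some problems the fronts differ visibly, and on one they complement each other. This suggests the question studied here: *which efficient point does the memory select?*

We show that a long memory can give back the whole improvement of one objective. Let the *gain* of an objective be its initial penalized value minus its final value. The results below assume a fixed penalty parameter that is small enough to ensure descent.

- Every objective gains at least a constant times $\beta^N$, for some $\beta\in(0,1)$ (Lemma 2).
- For strongly convex problems in which $f_1$ dominates in curvature and slope, the gain of $f_1$ is exponentially small in the number of unit steps rejected during iterations $0,\dots,N$. The other gains stay bounded away from zero (Theorem 1).
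- Near a nondegenerate point with at most one active constraint, some gain tends to zero as $N\to\infty$ for almost every start. This requires an unstable unit step, a nonresonance condition, and a curvature imbalance on the unstable subspace (Theorem 2).
- If the unit step is unstable on the whole reduced space and nonresonant, and $f_1$ is the most curved objective there, then the gain of $f_1$ is $e^{-\Theta(N)}$ for almost every nearby start. Any number of constraints may be active (Theorem 3).

The mechanism is as follows. Objectives that are active in the subproblem change equally to first order, so their differences change only through curvature. When the unit step is unstable, the memory sustains an oscillation across the efficient set. The oscillation moves the iterates along the front until one objective reaches its reference value.

Drift caused by oscillation is known for scalar gradient descent at the edge of stability [2, 4, 5], and nonmonotone searches have been observed to operate in that regime [7]. There the drift reduces sharpness, whereas here it changes the trade-off and ends at a level fixed by the line search. Imbalance between objectives is a known cause of short Armijo steps [3]. We also use the scalarization of Pascoletti and Serafini [13], an error bound of the type studied in [17], and the stable-set argument familiar from [9]. The versions we need are proved below.

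Section 2 contains preliminaries and Section 3 describes the algorithm. Section 4 analyzes its limit, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

We consider the problem
$$\min\ f(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,p, \tag{1}$$
where $m\ge2$, $p\ge0$, and all functions are $C^2$ on $\mathbb R^n$. The feasible set is $X$, and $v(x)=\max\{0,g_1(x),\dots,g_p(x)\}$. Inequalities and maxima of vectors are componentwise, and $\mathbf 1$ is a vector of ones. A point $x\in X$ is *efficient* if no $y\in X$ has $f(y)\le f(x)$ and $f(y)\ne f(x)$. We write
$$D(x)=(D_2(x),\dots,D_m(x)),\qquad D_i=f_1-f_i .$$

The subproblem of [1, 15] is
$$\min_{d,z}\ z+\tfrac12\|d\|^2\quad\text{s.t.}\quad \nabla f_i(x)^Td\le z\ \ \forall i,\qquad g_j(x)+\nabla g_j(x)^Td\le z\ \ \forall j. \tag{2}$$
Its solution $(d(x),z(x))$ is unique and continuous in $x$. It has multipliers $\lambda_i,\mu_j\ge0$ with total sum one. Put $\Lambda=\sum_i\lambda_i$. The optimality conditions give
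$$d=-\sum_i\lambda_i\nabla f_i-\sum_j\mu_j\nabla g_j,\qquad z=\sum_j\mu_jg_j-\|d\|^2, \tag{3}$$
and hence
$$\delta(x):=v-z=\|d\|^2+\Lambda v+\sum_j\mu_j(v-g_j)\ \ge\ \|d\|^2. \tag{4}$$
If $d=0$, then $z=v$ and $\delta=0$. A feasible point with $d=0$ satisfies the Fritz John conditions.

**Definition 1.** Let $\bar x\in X$ and $J=\{j:g_j(\bar x)=0\}$. We call $\bar x$ *regular* if the following conditions hold.

1. There are $\bar\lambda_i>0$ for all $i$ and $\bar\mu_j>0$ for $j\in J$, with total sum one, such that $\mathcal L=\sum_i\bar\lambda_if_i+\sum_{j\in J}\bar\mu_jg_j$ satisfies $\nabla\mathcal L(\bar x)=0$.
2. The $m+|J|$ vectors $\nabla f_i(\bar x)$ and $\nabla g_j(\bar x)$, $j\in J$, are affinely independent.
3. The matrix $H=\nabla^2\mathcal L(\bar x)$ is positive definite on the orthogonal complement $Z$ of these vectors.

Let $\Pi$ be the orthogonal projection onto $Z$. The *reduced Hessian* is $H_Z=\Pi H|_Z$, and we put $\bar\Lambda=\sum_i\bar\lambda_i$.

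## 3 Description of the algorithm

The method of [15] uses the penalty functions $\rho(f_i-\underline f_i)+v$, where the $\underline f_i$ are constant shifts. For fixed $\rho>0$ it is equivalent to work with
$$P_i=f_i+v/\rho,\qquad \chi_i(x)=\nabla f_i(x)^Td+(z_+-v)/\rho,\qquad z_+=\max\{z,0\}.$$
By (3), $z_+$ is the violation of the linearized constraints at $d$.

In [15], only the most violated constraints enter the predicted slope $\chi_i$. The two definitions agree at feasible points, when $p\le1$, and whenever a most violated constraint is active in (2). In particular, they agree near a regular point, by Lemma 3(a) below.

Fix $r,\gamma\in(0,1)$, an integer $N\ge0$, a starting point $x_0$, and a vector $c\ge P(x_0)$. Put $P^0=c$ and $P^k=P(x_k)$ for $k\ge1$. Iteration $k$ consists of the following steps.

1. Compute $d_k=d(x_k)$ from (2).
2. Set $R^k=\max\{P^l:\max(0,k-N)\le l\le k\}$.
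3. Let $t_k$ be the first number $t\in\{1,r,r^2,\dots\}$ such that
$$P_i(x_k+td_k)\le R_i^k+\gamma t\chi_i(x_k),\qquad i=1,\dots,m. \tag{5}$$
4. Set $x_{k+1}=x_k+t_kd_k$.

The standard case is $c=P(x_0)$. We allow a general $c$ because [15] stores old penalty values with their old parameters. If the parameter is reduced from $\rho_0$ to $\rho$ at iteration 0, then
$$c_i=P_i(x_0)+(\rho_0/\rho-1)\big(f_i(x_0)-\underline f_i\big). \tag{6}$$

We also use the *infinite-memory run*, in which $R^k=c$ for all $k$. A run with memory $N$ has $R^k=c$ for $k\le N$, so it shares the iterates $x_0,\dots,x_{N+1}$ with the infinite-memory run. Iteration $k$ is a *rejection* if $t_k<1$, and we put
$$B_N=\#\{k:0\le k\le N,\ t_k<1\}.$$

## 4 Convergence analysis

### 4.1 Assumptions and basic estimates

- **(A1)** There is a compact set $\Omega\subseteq\{P\le c\}$ containing $x_0$, such that $x+td(x)\in\Omega$ whenever $x\in\Omega$, $t\in[0,1]$ and $P(x+td(x))\le c$.
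- **(A2)** There is $\sigma>0$ such that $z+(z_+-v)/\rho\le-\sigma\delta$ on $\Omega$.

Assumption (A2) holds with $\sigma=1$ when $p=0$. Lemma 3 verifies both assumptions near a regular point. By (A2), we have $\chi_i\le-\sigma\delta$, so the test in [15] never changes $\rho$ on $\Omega$. Considering separately $z>0$ and $z\le0$, we also obtain
$$v\le(1+1/\rho)\,\delta\quad\text{on }\Omega. \tag{7}$$

Taylor's formula and (2) give a constant $L>0$ such that
$$P_i(x+td)\le P_i(x)+t\chi_i(x)+Lt^2\|d\|^2,\qquad x\in\Omega,\ t\in[0,1]. \tag{8}$$
Set
$$\tau=\min\{1,\,r(1-\gamma)\sigma/L\},\qquad \beta=\frac{\gamma\sigma}{\gamma\sigma+L},\qquad \delta_k=\delta(x_k).$$
Below, $C$ denotes positive constants independent of $k$ and $N$.

**Lemma 1.** *Assume (A1) and (A2). For finite or infinite memory, $x_k\in\Omega$, $R^{k+1}\le R^k$ and $t_k\ge\tau$. At every rejection there is an index $i$ with*
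$$R_i^k-P_i(x_k)+(1-\gamma)\sigma\delta_k<L\|d_k\|^2. \tag{9}$$

*Proof.* Since $P(x_k)\le R^k$, inequalities (4) and (8) show that (5) holds for $t\le\min\{1,(1-\gamma)\sigma/L\}$. An accepted step satisfies $P(x_{k+1})\le R^k$. The first assertions follow by induction. If (5) fails for $t=1$ and index $i$, then (8) gives (9). □

**Lemma 2.** *Assume (A1) and (A2), and let $N$ be finite. Then $\delta_k\to0$, $v(x_k)\to0$, and $f(x_k)$ converges to a vector $F^N$. This vector satisfies $F^N\le R^k$ for all $k$, and*
$$c_i-F_i^N\ge\gamma\sigma\tau\,\delta_0\,\beta^N,\qquad i=1,\dots,m. \tag{10}$$

*Proof.* Fix $k$ and $i$, and put $a_l=R_i^k-P_i(x_l)$ for $l\ge k$. From (5) and (8),
$$a_{l+1}\ge\gamma\sigma t_l\delta_l,\qquad a_{l+1}\ge a_l-Lt_l\delta_l .$$
Together these give $a_{l+1}\ge\beta a_l$. The window defining $R^{k+N+1}$ consists of the indices $k+1,\dots,k+N+1$. Therefore
$$R_i^k-R_i^{k+N+1}\ge\beta^Na_{k+1}\ge\beta^N\gamma\sigma\tau\delta_k .$$
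The sequence $R^k$ is nonincreasing and bounded, so it has a limit $F^N$. The last display gives $P(x_k)\to F^N$ and $\delta_k\to0$, and (7) gives $v(x_k)\to0$. Taking $k=0$ proves (10). □

The next two subsections show that the exponential dependence on $N$ in (10) is real.

### 4.2 Convex problems

**Theorem 1.** *Let the $f_i$ be strongly convex and the $g_j$ convex, and assume Slater's condition. Let $\Omega=\{P\le c\}$, assume (A2), and let $d_0\ne0$. Suppose that, for every $i\ge2$:*

*(a) $f_1-f_i$ is strongly convex with modulus $\kappa>0$;*

*(b) $\nabla f_1(x)^Td(x)\ge\nabla f_i(x)^Td(x)$ on $\Omega$;*

*(c) $c_i-P_i(x_0)\ge c_1-P_1(x_0)$.*

*Then, for every finite $N$, the iterates converge to an efficient point $x^N$. There are $C>0$ and $q\in(0,1)$, independent of $N$, such that*
$$0<c_1-f_1(x^N)\le Cq^{B_N},\qquad c_i-f_i(x^N)\ge\tfrac12\kappa\tau^2\|d_0\|^2\quad(i\ge2). \tag{11}$$
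*If $m=2$, then also $\|x^N-y^*\|^2\le Cq^{B_N}$, where $y^*$ solves*
$$\min\ f_2(y)\quad\text{s.t.}\quad y\in X,\ \ f_1(y)\le c_1. \tag{12}$$

Condition (b) holds wherever $f_1$ is active in (2), and (c) is automatic when $c=P(x_0)$.

*Proof.* The set $\Omega$ is compact, so (A1) holds. By Lemma 2, every accumulation point is a feasible Fritz John point. Slater's condition gives $\Lambda>0$ there, so the point is the unique minimizer of $\sum\lambda_if_i$ on $X$. It is therefore efficient. All accumulation points are feasible and have the same objective values, so they coincide.

*Step 1: an error bound.* For $b=(b_2,\dots,b_m)$, with $b_1=0$, define
$$\varphi(b)=\min_{y\in X}\max_{1\le i\le m}\{f_i(y)+b_i\}.$$
This function is finite, convex and nondecreasing, and $\varphi(D(x))\le f_1(x)$ for $x\in X$. We claim that
$$f_1(x)-\varphi(D(x))\le C\delta(x)\quad\text{on }\Omega. \tag{13}$$

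Let $\alpha$ be a common modulus of strong convexity of the $f_i$. Take the multipliers at $x$, and suppose $\Lambda>0$. The function $\sum\lambda_if_i+\sum\mu_jg_j$ is strongly convex with modulus $\Lambda\alpha$, and its gradient at $x$ is $-d$. Also $\sum\mu_jg_j(x)\ge z\ge-\delta$. Hence, for $y\in X$,
$$\sum_i\lambda_i\big(f_i(y)-f_i(x)\big)\ge-\delta-\frac{\delta}{2\Lambda\alpha}.$$
This proves (13) wherever $\Lambda$ is bounded away from zero. By compactness, (7) and Slater's condition, this is the case when $\delta$ is sufficiently small. When $\delta$ is bounded away from zero, (13) follows from compactness.

*Step 2: the drift.* Put $s_k=\frac12\kappa\tau^2\|d_k\|^2$. Conditions (a) and (b) give
$$D(x_{k+1})\ge D(x_k)+s_k\mathbf 1. \tag{14}$$
Together with (c), this implies
$$c_i-P_i(x_k)\ge c_1-P_1(x_k)+\sum_{l<k}s_l,\qquad i\ge2. \tag{15}$$
Passing to the limit gives the second inequality in (11).

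Define $e_k=c_1-\varphi(D(x_k))$. This sequence is nonincreasing, and by (10),
$$e_k\ge c_1-\varphi(D(x^N))\ge c_1-f_1(x^N)>0 .$$
At a rejection $k\le N$, inequalities (9) and (15) bound both $c_1-P_1(x_k)$ and $\delta_k$ by $C\|d_k\|^2$. Using (7) and (13), we obtain a constant $C_1$ such that
$$e_k=\big(c_1-P_1(x_k)\big)+\frac{v(x_k)}\rho+\big(f_1(x_k)-\varphi(D(x_k))\big)\le C_1s_k. \tag{16}$$

*Step 3: contraction.* Let $\varphi_*=\min_Xf_1$ and $\bar e=c_1-\varphi_*$, so that $0<e_k\le\bar e$. Testing the definition of $\varphi$ at the minimizer of $f_1$ on $X$, we find $M>0$ such that $\varphi(b-M\mathbf 1)=\varphi_*$ for all $b\in D(\Omega)$. By convexity,
$$\varphi(b+s\mathbf 1)\ge\varphi(b)+\frac sM\big(\varphi(b)-\varphi_*\big),\qquad b\in D(\Omega),\ s\ge0 .$$
Thus (14) gives $e_{k+1}\le e_k-s_k(\bar e-e_k)/M$.

If a rejection $k\le N$ has $e_k\le\bar e/2$, then (16) yields $e_{k+1}\le qe_k$ with $q=1-\bar e/(2MC_1)$. Enlarging $C_1$, we may assume $q\in(0,1)$. If instead $e_k>\bar e/2$, then $s_k\ge\bar e/(2C_1)$. The sum $\sum s_k$ is bounded by the oscillation of $D_2$ on $\Omega$, so the number of rejections of this second kind is bounded independently of $N$. Hence $e_{N+1}\le Cq^{B_N}$, which proves (11).

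*Step 4: two objectives.* Let $\vartheta(\varepsilon)$ be the optimal value of (12) with $\varepsilon$ in place of $c_1$. This function is convex on $[\varphi_*,\infty)$, and efficiency gives $f_2(x^N)=\vartheta(f_1(x^N))$. Since $x^N$ is feasible for (12),
$$\frac\alpha2\|x^N-y^*\|^2\le\vartheta(f_1(x^N))-\vartheta(c_1)\le\frac{c_1-f_1(x^N)}{\bar e}\big(\vartheta(\varphi_*)-\vartheta(c_1)\big).$$
Now apply (11). □

**Corollary 1.** *In Theorem 1, let $p=0$, and suppose that all slopes $\nabla f_i(x)^Td(x)$ are equal at every $x\in\Omega$. Suppose also that the eigenvalues of all the $\nabla^2f_i$ lie in a compact interval $I\subset(2,\infty)$ containing none of the numbers $r^{-l}$, $l\ge0$. Then $c_1-f_1(x^N)=e^{-\Theta(N)}$ as $N\to\infty$.*

*Proof.* Every slope equals $-\|d\|^2$. Using the multipliers at $x_{k+1}$ in (3), we obtain
$$-d_{k+1}^Td_k=(t_kh_k-1)\|d_k\|^2\quad\text{for some }h_k\in I.$$
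Only finitely many step lengths occur. Hence there are constants $\omega\in(0,1)$ and $\theta>1$ such that $\|d_{k+1}\|\ge\omega\|d_k\|$ always, and $\|d_{k+1}\|\ge\theta\|d_k\|$ when $t_k=1$. Since $d$ is bounded on $\Omega$,
$$\theta^{N+1-B_N}\omega^{B_N}\le C,\qquad\text{so}\qquad B_N\ge\frac{\log\theta}{\log(\theta/\omega)}\,N-C. \tag{17}$$
Apply (10) and (11). □

For $m=2$, the slopes are equal wherever the gradients conflict, that is, wherever $\nabla f_1^T\nabla f_2\le0$.

### 4.3 Nonconvex problems near a regular point

We now drop convexity. Fix a regular point $\bar x$, and assume that
$$\rho\,(1-\bar\Lambda)<\bar\Lambda. \tag{18}$$
This is no restriction when $J=\emptyset$.

Let $V$ be a closed ball centered at $\bar x$, which we shall shrink finitely many times. Constants in local estimates do not change when $V$ shrinks, and $o(a)$ denotes a term whose ratio to $a$ tends to zero uniformly as $V$ shrinks. Put
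$$G(x)=\max_{j\in J}|g_j(x)|,\qquad \mathcal T=\ker D'(\bar x),$$
with $G=0$ if $J=\emptyset$.

**Lemma 3.** *For sufficiently small $V$, the following statements hold.*

*(a) On $V$, the map $d$ is $C^1$. The active rows of (2) are the objective rows and those indexed by $J$, and their multipliers are bounded away from zero. Moreover, $G\le C\delta$, $G\le C\|d\|$, and the inequality in (A2) holds.*

*(b) The matrix $A=-d'(\bar x)$ maps $\mathbb R^n$ into $\mathcal T$, and $A|_Z=H_Z$. If $J\neq\emptyset$, its remaining eigenvalues on $\mathcal T$ are $\bar\Lambda$ and $1$, the latter with multiplicity $|J|-1$.*

*(c) The zeros of $d$ near $\bar x$ are feasible. They are parametrized by a $C^1$ map $Y$, defined on a ball around $D(\bar x)$, with $D(Y(b))=b$. The function $\varphi=f_1\circ Y$ satisfies $\partial\varphi/\partial b_i=\lambda_i/\Lambda$, with the multipliers taken at $Y(b)$. On $V$,*
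$$\|x-Y(D(x))\|\le C\|d(x)\|,\qquad |f_1(x)-\varphi(D(x))|\le C\delta(x). \tag{19}$$

*(d) If $x_0\in V$, $c\ge P(x_0)$, and $c$ is sufficiently close to $f(\bar x)$, then $\Omega=\{x\in V:P(x)\le c\}$ satisfies (A1).*

*Proof.* (a) Impose the stated rows as equalities. Together with stationarity and the normalization of the multipliers, they form a linear system in $(d,z,\lambda,\mu)$. Affine independence makes this system nonsingular near $\bar x$. Its solution is $C^1$, has positive multipliers, and satisfies the other rows strictly. It therefore solves (2).

The bounds on $G$ follow from (4) and from the identity $g_j=(\nabla f_1-\nabla g_j)^Td$, $j\in J$. If $z\le0$, then $z-v/\rho\le-\min\{1,1/\rho\}\delta$. If $z>0$, then (3) and (4) give $z\le(1-\Lambda)v\le(1-\Lambda)\delta/\Lambda$. In that case the expression in (A2) equals $z-\delta/\rho$, and (18) applies.

(b) Differentiate the system at $\bar x$ in a direction $y$. With $\dot d=-Ay$, we obtain
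$$\dot d+Hy\in Z^\perp,\qquad \nabla f_i^T\dot d=\dot z,\qquad \nabla g_j^T(y+\dot d)=\dot z,\qquad \dot z=\sum_{j\in J}\bar\mu_j\nabla g_j^Ty .$$
Thus $\dot d\in\mathcal T$, and $\dot d=-H_Zy$ when $y\in Z$. The map $y\mapsto(\nabla g_j^Ty)_{j\in J}$ identifies $\mathcal T/Z$ with $\mathbb R^J$. On this quotient, $A$ acts as $I-\mathbf 1\bar\mu^T$, which has the stated eigenvalues.

(c) Let $\Pi_{\mathcal T}$ be the orthogonal projection onto $\mathcal T$. By (b), $A|_{\mathcal T}$ is invertible, so $x\mapsto(D(x),\Pi_{\mathcal T}d(x))$ is a local diffeomorphism. Since $D'(x)d(x)=0$, the equation $\Pi_{\mathcal T}d(x)=0$ is equivalent to $d(x)=0$ near $\bar x$. This defines $Y$ and gives the first bound in (19).

At $Y(b)$, the active rows give $z=0$ and $g_j=0$ for $j\in J$. Differentiating these constraint equations and $f_i(Y(b))=\varphi(b)-b_i$, and using stationarity, gives the formula for $\nabla\varphi$.

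Finally, let $y=Y(D(x))$. The differences $f_i(x)-f_i(y)$ are all equal. Expanding the Lagrangian at $y$, with the multipliers at $y$, gives
$$\Lambda\big(f_1(x)-f_1(y)\big)+\sum_{j\in J}\mu_jg_j(x)=O(\|x-y\|^2).$$
This proves the second bound in (19).

(d) Suppose that $x$ is near $\bar x$ and $a:=f(\bar x)-P(x)\ge0$. Then
$$\mathcal L(x)-\mathcal L(\bar x)=-\sum_i\bar\lambda_ia_i-\Big(\frac{\bar\Lambda}\rho-1+\bar\Lambda\Big)v-\sum_{j\in J}\bar\mu_j(v-g_j).$$
Every term on the right is nonpositive, and the left side is $O(\|x-\bar x\|^2)$. Hence $a$, $v$ and the $v-g_j$, $j\in J$, are all of that order.

If such points $x\ne\bar x$ accumulated at $\bar x$, a limit $y$ of the directions $(x-\bar x)/\|x-\bar x\|$ would lie in $Z$ and satisfy $y^THy\le0$. This contradicts regularity. Thus $\bar x$ is the only point of $V$ with $P\le f(\bar x)$.

By compactness, $\Omega$ lies in an arbitrarily small neighborhood of $\bar x$ when $c$ is close to $f(\bar x)$. Since $d(\bar x)=0$, all trial points generated from $\Omega$ then lie in $V$. □

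We call $(x_0,c)$ *admissible* if $c\ge P(x_0)$ and $(x_0,c)$ is sufficiently close to $(\bar x,f(\bar x))$. For such a pair and finite $N$, Lemma 2 and (19) show that the iterates converge to a point $x^N$ in the image of $Y$.

We next record the effect of one step. Write $x^+=x+td$, with $t\in[\tau,1]$ and $x,x^+\in V$, and put $\xi=\Pi d(x)$. A superscript $+$ denotes evaluation at $x^+$. Then
$$\|d-\xi\|\le CG+o(\|d\|), \tag{20}$$
$$\xi^+=(I-tH_Z)\xi+O(G)+o(\|d\|), \tag{21}$$
$$G^+\le(1-t\bar\Lambda/2)\,G+C\|d\|^2. \tag{22}$$
For (20), note that $\nabla D_i(x)^Td=0$ and $(\nabla f_1-\nabla g_j)(x)^Td=g_j(x)$ for $j\in J$. At $\bar x$, these gradient differences form a basis of $Z^\perp$. Estimate (21) follows from (20) and $d^+=d-tAd+o(\|d\|)$. Estimate (22) follows from (3) and $g_j^+=(1-t)g_j+tz+O(\|d\|^2)$.

Let $U\subseteq Z$ be spanned by the eigenvectors of $H_Z$ with eigenvalue at least 2. Let $\xi_s$ be the component of $\xi$ orthogonal to $U$.

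**Lemma 4.** *Suppose that $\sum_iw_i=0$ and that $\sum_iw_i\nabla^2f_i(\bar x)$ is positive definite on $U$. Then there are $M_1,M_2,\kappa>0$ such that, for small $V$, the function*
$$W=\sum_iw_if_i-M_1\|\xi_s\|^2-M_2G^2$$
*satisfies $W(x^+)\ge W(x)+\kappa\|d\|^2$. The constant $M_2$ may be taken arbitrarily large.*

*Proof.* All objectives have the same slope along $d$, so $\sum w_if_i$ has slope zero. By Taylor's formula and (20), its increment is at least
$$\kappa_0\|\xi-\xi_s\|^2-C\big(\|\xi_s\|^2+G^2\big)-o(\|d\|^2)$$
for some $\kappa_0>0$. On $Z\cap U^\perp$, the maps $I-tH_Z$, $t\in[\tau,1]$, are uniform contractions. Hence (21) and (22) give $\nu>0$ such that
$$\|\xi_s^+\|^2\le(1-\nu)\|\xi_s\|^2+CG^2+o(\|d\|^2),\qquad (G^+)^2\le(1-\nu)G^2+o(\|d\|^2).$$
Choose first $M_1$ and then $M_2$ large. The increment of $W$ is then at least $\kappa_0(\|\xi\|^2+G^2)-o(\|d\|^2)$. By (20), $\|d\|^2\le C(\|\xi\|^2+G^2)$, and shrinking $V$ completes the proof. □

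**Lemma 5.** *Suppose that $H_Z$ has an eigenvalue greater than 2. Let $S$ be the set of points whose whole orbit under $x\mapsto x+d(x)$ stays in $V$. For small $V$, the set $S$ has Lebesgue measure zero.*

*Proof.* The derivative $I-A$ has an eigenvalue below $-1$. Split $\mathbb R^n=E_1\oplus E_2$ into its invariant subspaces for eigenvalues of modulus greater than one and at most one. In suitable norms, $I-A$ expands $E_1$ by at least $\alpha_1$ and $E_2$ by at most $\alpha_2$, where $\alpha_1>\alpha_2>1$.

Let two distinct points of $S$ differ by $y_1+y_2\in E_1\oplus E_2$, with $\|y_1\|\ge\|y_2\|$. For small $V$, this inequality persists along their orbits, and $\|y_1\|$ grows geometrically. This is impossible in $V$. Hence $S$ lies in a Lipschitz graph over the proper subspace $E_2$. □

We call $H_Z$ *nonresonant* if none of its eigenvalues equals $r^{-l}$ for an integer $l\ge0$.

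**Theorem 2.** *Let $\bar x$ be regular and let (18) hold. Suppose that $H_Z$ has an eigenvalue greater than 2, and that weights as in Lemma 4 exist. Then, for every admissible pair $(x_0,c)$, the infinite-memory run converges to a point $x^\infty$, and $x^N\to x^\infty$ as $N\to\infty$.*

*If, in addition, $|J|\le1$ and $H_Z$ is nonresonant, then there is a null set, independent of $c$, such that for admissible pairs with $x_0$ outside it,*
$$\lim_{N\to\infty}\ \min_i\big(c_i-f_i(x^N)\big)=0. \tag{23}$$

If $U$ is spanned by one vector $u$, the weights exist exactly when the numbers $u^T\nabla^2f_i(\bar x)u$ are not all equal.

*Proof.* Let $x_k$ denote the infinite-memory run. Lemma 4 gives $\sum\|d_k\|^2<\infty$. Since $\|D(x_{k+1})-D(x_k)\|\le C\|d_k\|^2$, the vectors $D(x_k)$ converge to some $b^\infty$. By (19), $x_k\to x^\infty=Y(b^\infty)$.

Fix $l\ge1$. A run with memory $N\ge l$ agrees with this run through index $N+1$. Since $d$ is continuous and $d(x^\infty)=0$, its iterates with indices $N+1,\dots,N+l$ tend to $x^\infty$ as $N\to\infty$. Its reference vector $R^{N+l}$ involves only the indices $l,\dots,N+l$. Therefore
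$$\limsup_{N\to\infty}f(x^N)\le\sup_{k\ge l}P(x_k).$$
Letting $l\to\infty$, we see that every accumulation point $Y(b)$ of $\{x^N\}$ satisfies $f(Y(b))\le f(x^\infty)$.

Let $\pi_i>0$ be the average of $\lambda_i/\Lambda$ along the segment from $b^\infty$ to $b$, so that $\sum_{i=1}^m\pi_i=1$. The formula for $\nabla\varphi$ gives
$$\sum_{i=1}^m\pi_i\big(f_i(Y(b))-f_i(x^\infty)\big)=0 .$$
Thus $f(Y(b))=f(x^\infty)$, and hence $b=b^\infty$. This proves $x^N\to x^\infty$.

If the infinite-memory run has infinitely many rejections, then (9) gives $\min_i(c_i-f_i(x^\infty))=0$, and (23) follows. Otherwise, some $x_k$ belongs to $S$.

Under the additional hypotheses, Lemma 3(b) shows that $I-tA$ is invertible for each of the finitely many possible step lengths. For small $V$, the maps $x\mapsto x+td(x)$ are then local diffeomorphisms on $V$. The union of the preimages of $S$ under their finite compositions is the required null set. □

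**Theorem 3.** *Let $\bar x$ be regular with $Z\ne\{0\}$, and let (18) hold. Suppose that $H_Z$ is nonresonant, that all its eigenvalues exceed 2, and that $\nabla^2(f_1-f_i)(\bar x)$ is positive definite on $Z$ for every $i\ge2$. Then there are $q_1\in(0,1)$ and a null set $S$ with the following property. For every admissible pair with $x_0\notin S$ that satisfies condition (c) of Theorem 1, there is $C>0$ such that*
$$C^{-1}\beta^N\le c_1-f_1(x^N)\le Cq_1^N\qquad\text{for all }N\ge0. \tag{24}$$
*In particular, when $c=P(x_0)$, almost every $x_0$ near $\bar x$ satisfies*
$$f_1(x^N)=f_1(x_0)+\frac{v(x_0)}{\rho}-e^{-\Theta(N)}\qquad(N\to\infty).$$

*Proof.* Take $S$ from Lemma 5. It contains the zeros of $d$ in $V$, so $d_0\ne0$, and the lower bound follows from (10).

*Step 1: rejections have positive frequency.* Consider the infinite-memory run. Since $x_0\notin S$, it has a first rejection $k_0$, and $d_{k_0}\ne0$ by (9). At every rejection, (9) and Lemma 3(a) give $G\le C_0\|d\|^2$. By (22), every step satisfies $G^+\le G+C_2\|d\|^2$. Here $C_0$ and $C_2$ are constants.

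Choose $\theta>1$ smaller than $h-1$ for every eigenvalue $h$ of $H_Z$. By nonresonance, we can choose $\omega\in(0,1)$ smaller than $|1-th|$ for every such $h$ and every possible step length $t$. Put
$$C_3=\max\Big\{\frac{C_0+C_2}{\omega^2},\ \frac{C_2}{\theta^2-1}\Big\}.$$
For small $V$, estimates (20) and (21) show that $G\le C_3\|d\|^2$ implies
$$\|d^+\|\ge\omega\|d\|,\qquad\text{and}\qquad \|d^+\|\ge\theta\|d\|\ \text{ if }t=1. \tag{25}$$

The inequality $G\le C_3\|d\|^2$ holds at $k_0$ and persists afterwards. Indeed, after a rejection,
$$G^+\le(C_0+C_2)\|d\|^2\le C_3\|d^+\|^2,$$
and after a unit step,
$$G^+\le(C_3+C_2)\|d\|^2\le C_3\|d^+\|^2 .$$
Thus (25) holds for all $k\ge k_0$. Since $d$ is bounded on $V$, we obtain (17), with $C$ depending on $(x_0,c)$.

*Step 2: each early rejection contracts the remaining gain.* Now consider the run with memory $N$. Here $U=Z$ and $\xi_s=0$. Apply Lemma 4 to each function $f_1-f_i$, with a common $M_2$. The vector $\widetilde D=D-M_2G^2\mathbf 1$ then satisfies
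$$\widetilde D(x_{k+1})\ge\widetilde D(x_k)+\kappa\|d_k\|^2\mathbf 1. \tag{26}$$
For small $V$, its values lie in the domain of $\varphi$. Set $e_k=c_1-\varphi(\widetilde D(x_k))$. The partial derivatives of $\varphi$ are bounded below by a positive constant. Hence, for some $\kappa_1>0$,
$$e_{k+1}\le e_k-\kappa_1\|d_k\|^2,\qquad e_k\to c_1-f_1(x^N)>0. \tag{27}$$

Write $a_{i,k}=c_i-P_i(x_k)$ and $Q_k=\sum_{l<k}\|d_l\|^2$. We claim that
$$a_{1,k}\le2a_{i,k}\qquad\text{for all }i\text{ and }k. \tag{28}$$
This is clear if $i=1$ or $k=0$. Otherwise, condition (c) and (26) give
$$a_{1,k}\le a_{i,k}+D_i(x_0)-D_i(x_k)\le a_{i,k}-\kappa Q_k+M_2G(x_0)^2 .$$
On the other hand, (5) and (8) give
$$\gamma\sigma\tau\delta_0\le a_{i,1}\le a_{i,k}+LQ_k .$$
Since $G(x_0)\le C\delta_0$, it follows that $M_2G(x_0)^2=o(a_{i,k}+Q_k)$. This proves (28) for small $V$.

At a rejection $k\le N$, inequalities (9) and (28) bound $a_{1,k}$ and $\delta_k$ by $C\|d_k\|^2$. By (7), (19) and $G^2\le C\delta$,
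$$e_k\le a_{1,k}+C\delta_k\le C\|d_k\|^2 .$$
Thus (27) gives $e_{k+1}\le qe_k$ for a constant $q\in(0,1)$ independent of the starting point. Consequently,
$$c_1-f_1(x^N)\le e_{N+1}\le e_0\,q^{B_N}.$$
Together with (17), this proves (24). □

The spectral and curvature hypotheses can be produced merely by changing units.

**Corollary 2.** *Let $\bar x$ be regular with $Z\ne\{0\}$. Choose any objective whose Hessian at $\bar x$ is positive definite on $Z$, and label it $f_1$. After the objectives and constraints are multiplied by suitable positive constants, Theorem 3 applies for every sufficiently small $\rho$.*

*Proof.* Given condition 1 of Definition 1, condition 2 says that the linear relations among the gradients form a one-dimensional space. Positive rescaling therefore preserves regularity and $Z$.

Multiply $f_1$ by a constant large enough to make every $\nabla^2(f_1-f_i)(\bar x)$ positive definite on $Z$. Then multiply all the data by a common constant, which multiplies $H_Z$ by that constant. Choose it large and outside the countable set of resonant values. □

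**Remark 1.** Some imbalance is necessary. If all differences $f_1-f_i$ are affine, then $D$ is constant along a run near a regular point. In that case $x^N=Y(D(x_0))$ for every $N$, and all gains are equal when $c=P(x_0)$.

**Remark 2.** The average-type rule [12, 16, 18] does not lose the gain in this way. With the usual averaging parameter $\eta\in[0,1]$, its reference vectors are nonincreasing and bound the penalty values from above. The reference vector after one step is $(\eta c+P(x_1))/(1+\eta)$. Under (A1) and (A2), every objective therefore gains at least $\gamma\sigma\tau\delta_0/2$, uniformly in $\eta$. For the max-type rule, deleting $c$ from the window after the first step guarantees a gain of $\gamma\sigma\tau\delta_0$ for every $N$.

## 5 Examples

The following examples are solved exactly. In both, $e=(1,0)$.

**Example 1 (opposite ends of the front).** On $\mathbb R^2$, without constraints, let
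$$f_1(x)=2\|x\|^2,\qquad f_2(x)=\tfrac32\|x-e\|^2,\qquad r=\tfrac15,\qquad\gamma=\tfrac1{10}.$$
The efficient set is the segment $[0,e]$. Let $\|x_0\|\le1$, with $x_0$ off the horizontal axis, and take $c=f(x_0)$.

Condition (b) of Theorem 1 holds on the unit disk. If it failed at $x$, we would have $d=-\nabla f_2$ and $12x^T(x-e)>9\|x-e\|^2$. But on the disk,
$$2x^T(x-e)=\|x\|^2+\|x-e\|^2-1\le\|x-e\|^2 .$$

The step $t=1/5$ always passes the monotone test, so $t_k\in\{1,1/5\}$. A step multiplies the second coordinate by $1-t(4\lambda_1+3\lambda_2)$. This factor has modulus at least 2 for $t=1$, and at least $1/5$ otherwise. The iterates stay in the unit disk, so (17) holds with $\theta=2$ and $\omega=1/5$. Theorem 1 now gives
$$x^N\to\|x_0\|\,e\quad\text{exponentially fast as }N\to\infty .$$

Take $x_0=(-0.6,0.8)$. In the region $-3x^Te\ge\|x\|^2$, which contains the segment $[0,x_0]$, the direction is $d=-4x$. The monotone method rejects every unit step there, so its iterates are $x_k=5^{-k}x_0$. It converges to $0$, the minimizer of $f_1$. In contrast, the limits $x^N$ tend to $e$, the minimizer of $f_2$.

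Even a short memory matters. For every $N\ge1$, the second step is a unit step, and $x_2=(0.36,-0.48)$ has $D(x_2)=-0.24$. Write $x^N=se$. By (14), $\frac12s^2+3s-\frac32\ge-0.24$, and hence $s>0.39$.

**Example 2 (the penalty parameter selects the trade-off).** For $x=(y,\zeta)\in\mathbb R^2\times\mathbb R$, let
$$f_1=\zeta+4\|y\|^2,\qquad f_2=\zeta+3\|y-e\|^2,\qquad g=-\zeta,\qquad r=\tfrac12 .$$
Every point $\bar x=(se,0)$ with $0<s<1$ is regular, with $\bar\Lambda=1/2$. The space $Z$ is the second coordinate axis. On it,
$$H_Z=8\bar\lambda_1+6\bar\lambda_2\in(3,4),\qquad \nabla^2(f_1-f_2)=2 .$$
Theorem 3 therefore applies for every $\rho<1$. With $c=P(x_0)$, almost every nearby infeasible start $(y_0,\zeta_0)$ gives
$$x^N\to(s_\infty e,0),\qquad s_\infty^2=\|y_0\|^2+\frac14\Big(\frac1\rho-1\Big)|\zeta_0| .$$
Thus $\rho$ acts as a preference parameter, although every $\rho<1$ makes the penalty locally exact.

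The shift $\underline f_1$, which [15] regards as immaterial in practice, can play the same role. After a penalty update at iteration 0, formula (6) makes $c_1$ a nonconstant affine function of $\underline f_1$. As long as the hypotheses of Theorem 3 hold, the same is true of $\lim_N f_1(x^N)$.

## 6 Conclusion

The memory of a max-type line search influences which efficient point is returned. Under the instability and imbalance conditions of Theorem 3, the most curved objective keeps only an exponentially small gain, and Lemma 2 shows that this order cannot be smaller. For two strongly convex objectives, Theorem 1 identifies the selected point as the solution of an $\varepsilon$-constraint problem, provided that its dominance conditions hold and rejections recur indefinitely. The bound in that problem is set by the starting point and the penalty parameter.

The results concern a fixed penalty parameter and the subproblem (2). They do not cover the variant with explicit box constraints used in the experiments of [15], and we do not claim that they explain those particular fronts. It remains open which point is selected when no weighted difference of the objective Hessians is definite on the unstable subspace.
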